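# Least mean square quantum smoothing under homodyne detection: Closed equations, and the lag required in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohki's recursion for the least mean square quantum smoother is not closed in general, and it does not tell how much of the future record is needed. For homodyne detection with vacuum inputs and bounded coefficients, we replace it by one closed forward equation. For finite-dimensional systems we prove that the fixed-point smoother converges exponentially in mean square, for every Hamiltonian, coupling, detection efficiency and initial state. The convergence is uniform over initial states and estimation times if and only if a certain space of conserved observables is one-dimensional. For ideal detection and a pure initial state, the lag needed for a given small excess error is either bounded or grows linearly with the estimation time. When photon counting is allowed, mean square convergence can be arbitrarily slow.

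## I. INTRODUCTION

A smoother estimates a past quantity from a record that extends beyond the time of that quantity. In quantum theory a past observable need not commute with later outputs, so the conditional expectation used in filtering [1] is not available. Several replacements have been studied [2]–[6]. Ohki [7], [8] minimized the mean square error directly and split the estimate into a symmetric part $\mathbb Q^+_t$ and a skew part $\mathbb Q_t^-$. For one ideal homodyne detector, the main theorem of [7] is a recursion for $\mathbb Q_t^\pm(X_\tau)$. Its gain contains estimates of further operators, and a closed form is given only under a nondemolition condition.

The estimate is a weak value, and Tsang [9] explained how to compute it from a forward state and a backward effect. That formula does not say how the error depends on the lag, the length of record used after time $\tau$. For classical models, fixed-lag bounds follow from mixing assumptions [10]. For quantum trajectories, recent work establishes purification, filter stability and selection of sectors [11]–[14]. Those results control bounded quantities. The quantum smoother is an unbounded ratio, and its second moment can be carried by very improbable records. To our knowledge, no general mean square rate for it has been proved.

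This paper makes three contributions, all for homodyne detection with vacuum inputs.

1. For bounded coefficients on a separable Hilbert space, each part of the smoother is the trace of the solution of its own closed equation (Theorem 7). This contains the main theorem of [7] and removes the nondemolition condition. It is the elementary step, and can be viewed as a forward form of the weak value formula.
2. In finite dimension, the fixed-point smoother always converges exponentially in mean square, and we characterize when one lag serves for all states and times (Theorem 8, our main result). For ideal detection and pure states, the required lag is either bounded or of order $\tau$ (Corollary 9).
3. In finite dimension and for ideal detection, we characterize when the *whole* error of the complex smoother decays uniformly over pure states and observables (Theorem 10).

The main new tool is a bound on likelihood ratios that is uniform in time and in the initial states, singular ones included (Proposition 5).

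Section II defines the estimates and Section III the model. Section IV studies the law of the record. Section V proves the smoothing theorems and gives two examples that show their limits.

### Notation

We write $[A,B]_\pm=AB\pm BA$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a linear map $\mathcal T$ on operators, $\mathcal T^\dagger$ is defined by $\mathrm{Tr}[A\,\mathcal T\delta]=\mathrm{Tr}[(\mathcal T^\dagger A)\delta]$.

The positive constants $C,\gamma$ depend only on the model, not on the state, the observable or the times, and may change between lines. We often use that a bounded function $e\ge0$ with $e(t+s)\le e(t)e(s)$ and $e(t)\to0$ decays exponentially.

## II. LEAST MEAN SQUARE ESTIMATION

Let $\mathbb P$ be a normal state and $\mathcal Y$ a commutative von Neumann algebra. We regard elements $f\in\mathcal Y$ as bounded random variables, with expectation $E$. For a bounded operator $Z$ we have $|\mathbb P[fZ]|^2\le E|f|^2\,\mathbb P[Z^*Z]$. The Riesz theorem therefore justifies the following definition.

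**Definition 1.** The *least mean square estimate* of $Z$ is the unique square integrable variable $\mathbb Q(Z)$ such that
$$\mathbb P[fZ]=E[f\,\mathbb Q(Z)]\qquad(f\in\mathcal Y).\tag{1}$$
Its *symmetric* and *skew* parts are $\mathbb Q^\pm(Z)=\frac12\big(\mathbb Q(Z)\pm\overline{\mathbb Q(Z^*)}\big)$.

Thus $\mathbb P[fZ\pm Zf]=2E[f\,\mathbb Q^\pm(Z)]$, which are the orthogonality conditions of [7]. There the estimates are sought in $\mathcal Y$ itself. Example 11 shows that one must pass to $L^2$.

Expanding the square gives
$$\mathbb P[(Z-f)^*(Z-f)]=\mathbb P[Z^*Z]-E|\mathbb Q(Z)|^2+E|f-\mathbb Q(Z)|^2.\tag{2}$$
If $Z=Z^*$, then $\mathbb Q^+(Z)=\mathrm{Re}\,\mathbb Q(Z)$ is the best real estimate, and $\mathbb Q^-(Z)=\mathrm i\,\mathrm{Im}\,\mathbb Q(Z)$.

## III. MODEL AND QUANTUM FILTERING

### A. Model

The system has a separable Hilbert space, an initial state $\rho$, and bounded coefficients $H=H^*$ and $L_1,\dots,L_n$. Put $G=-\mathrm iH-\frac12\sum_jL_j^*L_j$. The system interacts with $n$ vacuum fields through the Hudson–Parthasarathy equation
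$$dU_t=\Big(G\,dt+\sum_{j=1}^n\big(L_j\,dA_t^{j*}-L_j^*\,dA_t^j\big)\Big)U_t,\qquad U_0=1.\tag{3}$$
The total state is $\mathbb P$. For a system operator $X$ we write $X_t=U_t^*XU_t$.

We observe $Y^j_t=U_t^*(A^j_t+A_t^{j*})U_t$ for $j\le m$, where $1\le m\le n$. Detection is *ideal* if $m=n$. An inefficient detector is described by splitting its channel into an observed and an unobserved one. The model of [7] is $m=n=1$.

Let $\mathbb Q_t$ be the estimate for the algebra $\mathcal Y_t$ generated by the outputs up to time $t\le\infty$. By (1), $\mathbb Q_t(Z)$ is a martingale that converges in $L^2$ to $\mathbb Q_\infty(Z)$.

### B. Quantum filter

We recall the reference probability description [1], [15]. The Fock space is the $L^2$ space of an $n$-dimensional Brownian motion $b$, whose expectation we denote by $E_0$. The vacuum is the constant $1$, and $A_t^j+A_t^{j*}$ is multiplication by $b_t^j$. If a vector $\zeta$ depends only on the path up to time $s$, then $\xi_t=U_tU_s^*\zeta$ solves
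$$d\xi_t=G\xi_t\,dt+\sum_{j=1}^nL_j\xi_t\,db_t^j,\qquad \xi_s=\zeta.\tag{4}$$

Let $y=(b^1,\dots,b^m)$. Write $\Omega$ for its path space, $W$ for its law and $\mathcal F_t$ for its filtration, augmented only by null sets of finite horizons. The elements of $\mathcal Y_t$ are the operators $f(Y)=U_t^*f(y)U_t$ with $f$ bounded and $\mathcal F_t$-measurable. Define
$$\mathcal L\delta=G\delta+\delta G^*+\sum_{j=1}^nL_j\delta L_j^*,\qquad \mathcal K_j\delta=L_j\delta+\delta L_j^*.$$

From now on $\xi_t$ is the Hilbert–Schmidt valued solution of (4) with $\xi_0=\sqrt\rho$. The unnormalized filter $\tilde\rho_t=E_0[\xi_t\xi_t^*|\mathcal F_t]$ solves
$$d\tilde\rho_t=\mathcal L\tilde\rho_t\,dt+\sum_{j\le m}\mathcal K_j\tilde\rho_t\,dy_t^j.\tag{5}$$
The law $P_\rho$ of the record has the strictly positive density $\mathrm{Tr}\,\tilde\rho_t$ with respect to $W$ on $\mathcal F_t$. The filter $\rho_t=\tilde\rho_t/\mathrm{Tr}\,\tilde\rho_t$ satisfies
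$$d\rho_t=\mathcal L\rho_t\,dt+\sum_{j\le m}(\mathcal K_j\rho_t-h_t^j\rho_t)\,dI_t^j,\qquad h_t^j=\mathrm{Tr}[\mathcal K_j\rho_t].\tag{6}$$
The innovations $dI^j_t=dy_t^j-h_t^jdt$ are Brownian under $P_\rho$.

## IV. SECTORS OF THE MEASUREMENT RECORD

In this section the system has dimension $d<\infty$.

### A. Definitions

Let $\Phi_t$ be the fundamental solution of (5). It is continuous in $t$, invertible and completely positive. With the shift $\theta_ty=y_{t+\cdot}-y_t$, it satisfies $\Phi_{t+s}=(\Phi_s\circ\theta_t)\Phi_t$, also when $t$ is a stopping time.

Extend $\rho\mapsto P_\rho$ linearly to all matrices and put $\mu=P_1$. Since $P_\rho\le\mu$ for every state, there is a random density matrix $M$ with
$$dP_\delta=\mathrm{Tr}[M\delta]\,d\mu .$$
For ideal detection, $M$ is the martingale limit studied in [11].

Split a path into its part $\omega'$ on $[0,t]$ and its shift $\omega''$. The flow property gives
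$$P_\delta(d\omega',d\omega'')=W(d\omega')\,P_{\Phi_t(\omega')\delta}(d\omega'').\tag{7}$$
The map $\Phi_t^\dagger$ sends density matrices to nonzero positive matrices. Hence $\mu$ is equivalent to $W(d\omega')\mu(d\omega'')$, and
$$M=\frac{\Phi_t^\dagger(M\circ\theta_t)}{\mathrm{Tr}\,\Phi_t^\dagger(M\circ\theta_t)}\qquad\mu\text{-a.e.}\tag{8}$$

For $f\in L^\infty(\mu)$ put $\mathsf F(f)=\int fM\,d\mu$. By (7),
$$E_\rho[f\circ\theta_t|\mathcal F_t]=\mathrm{Tr}[\mathsf F(f)\rho_t],\qquad \mathsf F(f\circ\theta_t)=e^{t\mathcal L^\dagger}\mathsf F(f).\tag{9}$$

**Definition 2.** The *observable space* $\mathcal O$ is the smallest linear space of matrices that contains $1$ and is invariant under the *generators* $\mathcal L^\dagger,\mathcal K_1^\dagger,\dots,\mathcal K_m^\dagger$. The *number of sectors* is
$$r=\dim(\mathcal O\cap\ker\mathcal L^\dagger).$$
A function $f$ on $\Omega$ is *invariant* if $f\circ\theta_t=f$ $\mu$-a.e. for each $t$.

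The observable space is due to van Handel [16]. Sectors were studied in discrete time in [12]. The number $r$ is found by linear algebra, and $r=1$ whenever $e^{t\mathcal L}$ has a unique stationary state.

We shall use two consequences of the equation
$$d(\Phi_t^\dagger A)=\Phi_t^\dagger\mathcal L^\dagger A\,dt+\sum_{j\le m}\Phi_t^\dagger\mathcal K_j^\dagger A\,dy_t^j .$$

- **(A)** A subspace invariant under the generators is mapped onto itself by $\Phi_t^\dagger$.
- **(B)** If $\Phi_t^\dagger A$ stays in a subspace $S$ before a stopping time $T>0$, then so do $\Phi_t^\dagger\mathcal K_j^\dagger A$ and $\Phi_t^\dagger\mathcal L^\dagger A$.

Property (A) follows from Picard iteration and invertibility. For (B), project onto $S^\perp$. The quadratic variation vanishes, hence so does the drift, and all integrands are continuous.

**Proposition 3.** *The range of $\mathsf F$ is $\mathcal O$. Up to $\mu$-null sets, the invariant events are the unions of $r$ atoms $\Omega_1,\dots,\Omega_r$.*

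*Proof.* A matrix $\delta$ annihilates the range of $\mathsf F$ exactly when $P_\delta=0$, that is, when $\mathrm{Tr}[\delta\,\Phi_t^\dagger1]=0$ for all $t$. By (A) and repeated use of (B), this means that $\delta$ annihilates $\mathcal O$.

For the second claim, we show that $\mathsf F$ maps the bounded invariant functions bijectively onto $\mathcal O\cap\ker\mathcal L^\dagger$. By (9) it maps them into that space. If $f$ is invariant and $\mathsf F(f)=0$, then $E_{1/d}[f|\mathcal F_t]=0$ for all $t$, so $f=0$.

Finally let $A=\mathsf F(g)$ with $\mathcal L^\dagger A=0$. The averages $T^{-1}\int_0^Tg\circ\theta_t\,dt$ all have image $A$. Composition with $\theta_s$ is weak-$*$ continuous, because $\mu\circ\theta_s^{-1}\ll\mu$. Any weak-$*$ cluster point as $T\to\infty$ is therefore invariant and has image $A$. ∎

We call the $\Omega_a$ *sectors*, and put
$$F_a=\mathsf F(1_{\Omega_a}),\qquad w_a(\delta)=\mathrm{Tr}[F_a\delta].$$
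Then $F_a\geq 0$, $\sum_aF_a=1$, and $w_a(\rho_t)=P_\rho(\Omega_a|\mathcal F_t)$.

A positive matrix $\rho$ *charges* $a$ if $w_a(\rho)>0$. In that case set $P_\rho^a=P_\rho(\,\cdot\cap\Omega_a)/w_a(\rho)$, with expectation $E^a_\rho$. By (7), its density with respect to $W$ on $\mathcal F_t$ is
$$Z_t^a(\rho)=w_a(\Phi_t\rho)/w_a(\rho).$$
We also write $Z_t(\rho)=\mathrm{Tr}[\Phi_t\rho]/\mathrm{Tr}\rho$.

### B. Basic properties

If $v\in\ker F_a$, then $0=\langle v,(\mathcal L^\dagger F_a)v\rangle=\sum_j\|F_a^{1/2}L_jv\|^2$. Hence $L_j^*F_aL_j\le CF_a$, and the Cauchy–Schwarz inequality gives $|w_a(\mathcal K_j\rho)|\le Cw_a(\rho)$ for $\rho\ge0$.

It follows that $Z_t^a(\rho)$, like $Z_t(\rho)$, is a stochastic exponential with a uniformly bounded integrand. In particular, $\rho_t$ charges the same sectors as $\rho$. Moreover there is $K>0$, depending only on the model, such that
$$E_W[Z_t(\rho)^{\pm3}]\le e^{Kt},\qquad E_W[Z_t^a(\rho)^{\pm3}]\le e^{Kt}.\tag{10}$$

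On $\Omega_a$, the support of $M$ lies in that of $F_a$. When studying $P^a_\rho$ we may therefore compress and rescale $\rho$ so that it belongs to the compact set
$$\mathcal C_a=\{\rho\ge0:\ \operatorname{supp}\rho\subseteq\operatorname{supp}F_a,\ w_a(\rho)=1\}.$$

The next two propositions are analogues of the properness and regularity of stationary measures for random matrix products [17], [18]. The choice of a minimal subspace is Furstenberg's device. Here continuity of the paths takes the place of an irreducibility hypothesis.

**Proposition 4.** *If $\rho$ charges $a$, then $\mathrm{Tr}[M\rho]>0$ $\mu$-a.e. on $\Omega_a$. Thus, for fixed $a$, all the laws $P_\rho^a$ are equivalent on the infinite horizon.*

*Proof.* For a subspace $S$ of matrices let $\nu(S)=\mu(\Omega_a\cap\{M\in S\})$. Choose $S$ of least dimension $k$ with $\nu(S)>0$, and put $\varepsilon=\nu(S)/(2d)$. Distinct $k$-dimensional subspaces meet in a $\nu$-null subspace. Therefore the family $\mathcal S$ of $k$-dimensional subspaces with $\nu\ge\varepsilon$ is finite.

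Consider
$$u_t=P_{1/d}(\Omega_a\cap\{M\in S\}\,|\,\mathcal F_t),\qquad u_0=2\varepsilon.$$
It has a continuous version, because $u_tZ_t(1/d)$ is a $W$-martingale in a Brownian filtration. Hence $T=\inf\{t:u_t\le\varepsilon\}$ is positive.

Put $S_t=(\Phi_t^\dagger)^{-1}S$. By (7), (8), the invariance of $\Omega_a$ and the inequality $P_{\rho_t}\le\mu$, we have $u_t\le\nu(S_t)$ a.s. for each $t$. So $S_t\in\mathcal S$ at all rational times $t<T$. Since $S_t$ is continuous in the Grassmannian and $\mathcal S$ is finite, $S_t=S$ on $[0,T)$.

By (B), evaluated at $t=0$, the generators preserve $S$. By (A) and (8), the event $\{M\in S\}$ is invariant, so it contains the atom $\Omega_a$. Since $w_a(\rho)>0$, the subspace $\{A\in S:\mathrm{Tr}[A\rho]=0\}$ is proper in $S$. It is therefore $\nu$-null. ∎

**Proposition 5.** *There are $\alpha\in(0,\frac12]$ and $C$ such that, whenever $\rho$ and $\rho'$ charge a sector $a$,*
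$$E_\rho^a\Big[\sup_{t\ge0}\Lambda_t^{1+\alpha}\Big]\le C,\qquad\text{where }\ \Lambda_t=\frac{Z_t^a(\rho')}{Z_t^a(\rho)}.$$

*Proof.* The distance $\sup_B|P_\rho^a(B)-P^a_{\rho'}(B)|$ is continuous on $\mathcal C_a\times\mathcal C_a$. By Proposition 4 it is everywhere less than $1$, so its maximum $\beta$ is less than $1$.

For $x>1$ let $T_x$ be the first time the continuous process $\Lambda$ reaches $x$. Optional stopping at $T_x\wedge t$, followed by $t\to\infty$, gives
$$P^a_{\rho'}(T_x<\infty)=E_W[Z^a_{T_x}(\rho');\,T_x<\infty]=x\,P_\rho^a(T_x<\infty).$$
Let $\varphi(x)$ be the supremum of the left side over $\rho,\rho'$. The identity implies $P_\rho^a(T_x<\infty)\le1/x$, and hence $\varphi(x)\le\beta+1/x$.

At time $T_x$ the two densities restart from $\Phi_{T_x}\rho$ and $\Phi_{T_x}\rho'$, which still charge $a$. The strong Markov property of $W$ thus gives $\varphi(xx')\le\varphi(x)\varphi(x')$. Fix $x$ with $\varphi(x)<1$. Then
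$$P^a_\rho\Big(\sup_t\Lambda_t>x^k\Big)\le(\varphi(x)/x)^k,\qquad k\ge1.$$
The moment bound follows for any $\alpha$ with $x^\alpha\varphi(x)<1$. There are finitely many sectors, so one $\alpha$ serves for all. ∎

Suppose $\rho$ charges $a$, and let $\delta$ be any matrix. Define
$$g_t^a=\frac{w_a(\Phi_t\delta)}{w_a(\Phi_t\rho)},\qquad g_\infty=\frac{\mathrm{Tr}[M\delta]}{\mathrm{Tr}[M\rho]},\qquad N_a(\delta)=\int_{\Omega_a}|\mathrm{Tr}[M\delta]|\,d\mu.$$
Proposition 4 gives $dP_\delta=g_\infty\,dP_\rho$ on $\Omega_a$. Consequently $g_t^a=E_\rho^a[g_\infty|\mathcal F_t]$.

**Proposition 6.**

1. *If $\rho$ charges $a$, then $\int_{\Omega_a}|g_\infty-g_t^a|\,dP_\rho\le Ce^{-\gamma t}N_a(\delta)$ for every $\delta$.*
2. *For every state $\rho$ and all $a\ne b$, $E_\rho\sqrt{w_a(\rho_t)w_b(\rho_t)}\le Ce^{-\gamma t}$.*

Part 2 is a continuous time version of [12, Theorem 3.2].

*Proof.* 1) Denote the integral by $D_t(\rho,\delta)$. It is at most $2N_a(\delta)$, and it does not change when a multiple of $\rho$ is added to $\delta$. With $\delta_t=\Phi_t\delta-g_t^a\Phi_t\rho$, equation (7) gives
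$$D_t(\rho,\delta)=E_WN_a(\delta_t),\qquad D_{t+s}(\rho,\delta)=E_WD_s(\Phi_t\rho,\delta_t).$$
Let $e(t)\le 2$ be the least constant with $D_t(\rho,\delta)\le e(t)N_a(\delta)$ for all $\rho,\delta$. The two identities show that $e$ is submultiplicative. It remains to prove $e(t)\to0$.

Take $t_k\to\infty$, $\rho^{(k)}\in\mathcal C_a$ and $N_a(\delta^{(k)})=1$. Along a subsequence, $\rho^{(k)}\to\rho\in\mathcal C_a$ and $N_a(\delta^{(k)}-\delta)\to0$ for some $\delta$, since $N_a$ is a seminorm on a finite-dimensional space. Let $f$ be bounded and $\mathcal F_s$-measurable. Conditional expectation is an $L^1$ contraction, so for $t_k\ge s$,
$$D_{t_k}(\rho^{(k)},\delta^{(k)})\le2\int_{\Omega_a}\big|\mathrm{Tr}[M(\delta^{(k)}-f\rho^{(k)})]\big|\,d\mu .$$
By Proposition 4, the right side tends to $2\int_{\Omega_a}|g_\infty-f|\,dP_\rho$, where $g_\infty$ belongs to the limit pair. A suitable choice of $s$ and $f$ makes this arbitrarily small.

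2) Let $e(t)\le1$ now be the supremum of $E_W\sqrt{Z_t^a(\rho)Z_t^b(\rho')}$ over $\rho$ charging $a$ and $\rho'$ charging $b$. It bounds the quantity in question, and it is submultiplicative by the flow property. Since $\mathcal C_a$ is bounded, $Z_t^a(\rho)\le Cw_a(\Phi_t1)$, and likewise for $b$. Hence
$$e(t)\le CE_{1/d}\sqrt{w_a(\rho_t)w_b(\rho_t)}.$$
This tends to zero, because the weights converge a.s. to the indicators of disjoint events. ∎

## V. MAIN RESULTS: QUANTUM SMOOTHING

### A. The closed smoother

In this subsection the dimension may be infinite. Operator equations are understood after pairing with arbitrary bounded operators.

**Theorem 7.** *In the model of Section III, let $X$ be a bounded system operator and $\tau\ge0$. For $t\geq\tau$, the equation*
$$d\sigma_t^\pm=\mathcal L\sigma_t^\pm\,dt+\sum_{j\le m}(\mathcal K_j\sigma_t^\pm-h_t^j\sigma_t^\pm)\,dI_t^j,\qquad\sigma_\tau^\pm=\tfrac12[X,\rho_\tau]_\pm\tag{11}$$
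*has a unique adapted trace class solution with $E_\rho\|\sigma_t^\pm\|_1^2$ locally bounded. It satisfies*
$$\mathbb Q_t^\pm(X_\tau)=\mathrm{Tr}\,\sigma_t^\pm .$$

The two signs are uncoupled, so the symmetric smoother can be computed without the skew part. Propagating an auxiliary operator along with the filter is a familiar idea in parameter inference [19].

*Proof.* Let $\eta_t$ solve (4) with $\eta_\tau=X\xi_\tau$. For a bounded system operator $B$ and a bounded $\mathcal F_t$-measurable $f$,
$$\mathbb P[f(Y)B_tX_\tau]=\mathbb P[U_t^*f(y)B\,U_tU_\tau^*XU_\tau]=E_0\big[f\,\mathrm{Tr}[B\eta_t\xi_t^*]\big].$$
Put $\tilde\sigma_t=E_0[\eta_t\xi_t^*|\mathcal F_t]$ and $\sigma_t^X=\tilde\sigma_t/\mathrm{Tr}\,\tilde\rho_t$. By (1),
$$\mathbb Q_t(B_tX_\tau)=\mathrm{Tr}[B\sigma_t^X].\tag{12}$$
The conditional Cauchy–Schwarz inequality gives $E_\rho\|\sigma_t^X\|_1^2\le E_0\|\eta_t\|_2^2\le\|X\|^2$.

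By Itô's formula,
$$d(\eta_t\xi_t^*)=\mathcal L(\eta_t\xi_t^*)\,dt+\sum_{j\le n}\mathcal K_j(\eta_t\xi_t^*)\,db_t^j.$$
All moments are finite because the coefficients are bounded. Conditioning on $\mathcal F_t$ removes the integrals with $j>m$ and passes inside the others. Thus $\tilde\sigma_t$ solves (5) from $X\tilde\rho_\tau$.

The process $z_t=\mathrm{Tr}\,\tilde\rho_t$ satisfies $d(z_t^{-1})=-z_t^{-1}\sum_jh_t^j\,dI_t^j$. The product rule shows that $\sigma^X_t$ solves the equation in (11) from $X\rho_\tau$. That equation is preserved by taking adjoints. Hence
$$\sigma_t^\pm=\tfrac12\big(\sigma_t^X\pm(\sigma_t^{X^*})^*\big)$$
solves (11), and by (12) its trace is $\mathbb Q_t^\pm(X_\tau)$.

If $\delta_t$ is the difference of two solutions, Gronwall's lemma applied to $\sup_{\|B\|\le1}E_\rho|\mathrm{Tr}[B\delta_t]|^2$ gives $\delta_t=0$. ∎

To recover the main theorem of [7], take $m=n=1$ and $B=L_1+L_1^*$. By (12) and Definition 1,
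$$2\,\mathrm{Tr}[B\sigma_t^\pm]=\mathbb Q_t^+([B_t,X_\tau]_\pm)+\mathbb Q_t^-([B_t,X_\tau]_\mp).$$
The trace of (11) is then exactly Ohki's recursion.

### B. Convergence and the required lag

From now on $d<\infty$, and an *observable* means $X=X^*$ with $\|X\|\le1$. For a lag $\Delta\in[0,\infty]$ put
$$q_{\tau,\Delta}=\mathbb Q_{\tau+\Delta}(X_\tau),\qquad\mathcal E(\tau,\Delta)=\mathbb P[X_\tau^2]-E_\rho|q_{\tau,\Delta}|^2.$$
By (2), $\mathcal E$ is the least mean square error, and $\mathcal E(\tau,0)$ is the error of the filter. The *excess error* caused by a finite lag is
$$\mathcal R(\tau,\Delta)=\mathcal E(\tau,\Delta)-\mathcal E(\tau,\infty)=E_\rho|q_{\tau,\infty}-q_{\tau,\Delta}|^2.$$
Taking real parts inside the last expression defines the excess error $\mathcal R^+$ of the symmetric smoother. Clearly $\mathcal R^+\le\mathcal R\le1$. Finally let
$$\chi(\rho)=\sum_{a:\,w_a(\rho)>0}\frac1{w_a(\rho)}.$$

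**Theorem 8.** *For every finite-dimensional model of Section III there are constants $p>2$ and $C,K,\gamma,c>0$ with the following properties.*

1. *For every state $\rho$, every observable $X$ and all $\tau,\Delta\ge0$,*
$$\mathcal R(\tau,\Delta)\le C\chi(\rho)\,e^{K\tau-\gamma\Delta},\qquad E_\rho\sup_{s\ge0}|q_{\tau,s}|^p\le C\chi(\rho)\,e^{K\tau}.$$
2. *If $\rho$ charges only one sector, which is always so when $r=1$, then*
$$\mathcal R(\tau,\Delta)\le Ce^{-\gamma\Delta}\,\mathcal E(\tau,0),\qquad E_\rho\sup_{s\ge0}|q_{\tau,s}|^p\le C.$$
3. *If $r\ge2$, then for every finite $\Delta$ the supremum of $\mathcal R^+(0,\Delta)$ over pure states and observables equals $1$.*
4. *Suppose that detection is ideal, and that $\rho$ is pure and charges at least two sectors. Let $X^{(1)},\dots,X^{(d^2)}$ be a Hilbert–Schmidt orthonormal basis of self-adjoint matrices. Then*
$$\sum_k\mathcal R^+_{X^{(k)}}(\tau,\Delta)\ge c-Ce^{K\Delta-\gamma\tau}.$$

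By parts 2 and 3, the worst case excess error of either smoother decays exponentially in the lag when $r=1$, and does not decrease at all when $r\ge2$.

*Proof. Step 1: reduction to $\tau=0$.* Write $q_t=q_{0,t}$ and $\rho'=X\rho X$. For $B\ge0$,
$$|\mathrm{Tr}[BX\rho]|^2\le\mathrm{Tr}[B\rho]\,\mathrm{Tr}[B\rho'].\tag{13}$$
Taking $B=M$ shows that $P_{X\rho}\ll P_\rho$. Together with the proof of Theorem 7, this gives
$$q_t=\frac{\mathrm{Tr}[\Phi_t(X\rho)]}{\mathrm{Tr}[\Phi_t\rho]},\qquad q_\infty=\frac{\mathrm{Tr}[MX\rho]}{\mathrm{Tr}[M\rho]}.$$
For general $\tau$, the same formulas hold with the state $\rho_\tau$ and the shifted record. By (7), that record has conditional law $P_{\rho_\tau}$. Displaying the initial state as a subscript, we obtain
$$\mathcal R_\rho(\tau,\Delta)=E_\rho\big[\mathcal R_{\rho_\tau}(0,\Delta)\big].\tag{14}$$
The same identity holds for $\mathcal R^+$, for $\mathcal E$ and for the $p$th moments.

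*Step 2: the error inside a sector.* Abbreviate $w_a=w_a(\rho)$ and $s_a=w_a(\rho')$. Sums run over the sectors charged by $\rho$. Let $g_t^a$ be as in Proposition 6 with $\delta=X\rho$, so that $g_\infty=q_\infty$.

If $s_a=0$, then (13) shows that $g^a_t$ and $q_\infty$ vanish on $\Omega_a$. Otherwise (13) gives
$$|g_t^a|^2\le\frac{s_a}{w_a}\Lambda_t,\qquad N_a(X\rho)\le\sqrt{s_aw_a},\tag{15}$$
with $\Lambda_t$ as in Proposition 5.

Put $p=2+2\alpha$, and consider $\sqrt{w_a/s_a}\,(q_\infty-g_t^a)$ under $P^a_\rho$. Its $L^p$ norm is at most $C$ by Proposition 5. Its $L^1$ norm is at most $Ce^{-\gamma t}$ by Proposition 6. Since $1<2<p$, interpolation gives
$$w_aE_\rho^a|q_\infty-g_t^a|^2\le Cs_ae^{-\gamma t}.\tag{16}$$
Doob's inequality, (15) and $s_a\le1$ also give
$$E_\rho\sup_t|q_t|^p\le C\sum_aw_a(s_a/w_a)^{1+\alpha}\le C\chi(\rho).\tag{17}$$

*Step 3: the error from not knowing the sector.* The variable $\bar q_t=\sum_a1_{\Omega_a}g_t^a$ is the conditional expectation of $q_\infty$ given $\mathcal F_t$ and the sector. Hence
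$$\mathcal R(0,t)=E_\rho|q_\infty-\bar q_t|^2+E_\rho\mathrm{Var}(\bar q_t|\mathcal F_t).$$
The first term is bounded by (16). For the second,
$$\mathrm{Var}(\bar q_t|\mathcal F_t)=\sum_{a<b}w_a(\rho_t)w_b(\rho_t)|g_t^a-g_t^b|^2\le2\sum_aw_a(\rho_t)\big(1-w_a(\rho_t)\big)|g_t^a|^2.$$
By (15), Hölder's inequality and Proposition 5, the mean of the $a$th summand is at most
$$s_aE_\rho^a\big[(1-w_a(\rho_t))\Lambda_t\big]\le Cs_a\big(E^a_\rho[1-w_a(\rho_t)]\big)^{\alpha/(1+\alpha)}.$$
Proposition 6 gives
$$E^a_\rho[1-w_a(\rho_t)]=\frac1{w_a}\sum_{b\ne a}E_\rho[w_a(\rho_t)w_b(\rho_t)]\le C\chi(\rho)e^{-\gamma t}.$$
Since $\chi\ge1$ and $\sum_as_a\le\mathrm{Tr}[\rho X^2]$, we conclude that
$$\mathcal R(0,t)\le C\chi(\rho)e^{-\gamma t}\,\mathrm{Tr}[\rho X^2].\tag{18}$$

*Step 4: parts 1 and 2.* For a charged sector, Hölder's inequality and (10) give
$$E_\rho\frac1{w_a(\rho_\tau)}=\frac1{w_a}E_W\frac{Z_\tau(\rho)^2}{Z_\tau^a(\rho)}\le\frac{e^{K\tau}}{w_a}.$$
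So $E_\rho\chi(\rho_\tau)\le e^{K\tau}\chi(\rho)$, and part 1 follows from (14), (17) and (18).

If only one sector is charged, then $\chi(\rho_\tau)=1$. Inequality (18) is homogeneous in $X$, and its left side is unchanged when a constant is subtracted from $X$. We may therefore replace $\mathrm{Tr}[\rho X^2]$ by the variance of $X$. The mean variance in the state $\rho_\tau$ is $\mathcal E(\tau,0)$, which proves part 2.

*Step 5: a lower bound.* Let $\rho$ charge $b$. Since $E_\rho[1_{\Omega_b}q_\infty]=w_b(X\rho)$,
$$E_\rho[1_{\Omega_b}(\mathrm{Re}\,q_\infty)^2]\ge\frac{(\mathrm{Re}\,w_b(X\rho))^2}{w_b}.$$
If $\rho'=0$, then $q_\Delta=0$. Otherwise (13), $\mathrm{Tr}\rho'\le1$ and (10) give
$$E_\rho[1_{\Omega_b}|q_\Delta|^2]\le w_b\,E_W\frac{Z^b_\Delta(\rho)Z_\Delta(\rho')}{Z_\Delta(\rho)}\le w_be^{K\Delta}.$$
The triangle inequality in $L^2$ now yields
$$\sqrt{\mathcal R^+(0,\Delta)}\ge\frac{|\mathrm{Re}\,w_b(X\rho)|}{\sqrt{w_b}}-\sqrt{w_be^{K\Delta}}.\tag{19}$$

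*Step 6: part 3.* Under $P_{1/d}$ we have $w_a(\rho_t)\to1$ on $\Omega_a$, so each $F_a$ has the eigenvalue $1$. Take unit vectors with $F_1u=u$ and $F_2v=v$. Since $F_1+F_2\le1$, we have $F_2u=0$ and $u\perp v$.

Choose the pure state $\sqrt{1-\varepsilon}\,u+\sqrt\varepsilon\,v$ and the observable $X=|u\rangle\langle v|+|v\rangle\langle u|$. For $b=2$, the right side of (19) is $\sqrt{1-\varepsilon}-\sqrt{\varepsilon e^{K\Delta}}$. Let $\varepsilon\to0$.

*Step 7: part 4.* Let $\lambda$ be the smallest nonzero eigenvalue among all the $F_a$. For a pure state,
$$\sum_k\big(\mathrm{Re}\,w_b(X^{(k)}\rho)\big)^2=\big\|\tfrac12[F_b,\rho]_+\big\|_2^2=\tfrac12\big(w_b^2+\mathrm{Tr}[\rho F_b^2]\big)\ge\tfrac12\lambda w_b.$$
Combining this with (19) and $(x+x')^2\le2x^2+2x'^2$ gives
$$\sum_k\mathcal R^+_{X^{(k)}}(0,\Delta)\ge\frac\lambda4-d^2w_be^{K\Delta}.$$
Under ideal detection $\rho_\tau$ is pure, and it still charges two given sectors $a,b$. Apply the last inequality to $\rho_\tau$, using whichever of the two has the smaller weight. That weight is at most $\sqrt{w_a(\rho_\tau)w_b(\rho_\tau)}$, whose mean is at most $Ce^{-\gamma\tau}$ by Proposition 6. Now (14) gives part 4 with $c=\lambda/4$. ∎

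**Corollary 9.** *Let $d<\infty$, let detection be ideal and let $\rho$ be pure. For $0<\varepsilon\le c/(2d^2)$ define*
$$\Delta_\varepsilon(\tau)=\inf\Big\{\Delta:\ \sup_X\mathcal R(\tau,\Delta)\le\varepsilon\Big\}.$$
*If $\rho$ charges one sector, then $\sup_\tau\Delta_\varepsilon(\tau)=O(\log(1/\varepsilon))$. Otherwise*
$$\frac\gamma K\le\liminf_{\tau\to\infty}\frac{\Delta_\varepsilon(\tau)}\tau\le\limsup_{\tau\to\infty}\frac{\Delta_\varepsilon(\tau)}\tau\le\frac K\gamma.$$
*The same statements hold for $\mathcal R^+$.*

*Proof.* The upper bounds follow from parts 2 and 1 of Theorem 8. If $\sup_X\mathcal R^+\le\varepsilon$, then part 4 forces $Ce^{K\Delta-\gamma\tau}\ge c/2$, which gives the lower bound. ∎

The second case includes the ideal nondemolition measurement of a qubit prepared in a superposition of the two measured states. By (19), a sector can contribute a fixed amount to the mean square error even after its probability has become exponentially small.

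### C. When the whole error vanishes

Following the idea of [20], call a subspace of the system space *dark* if it has dimension at least two and the compression of every $A\in\mathcal O$ to it is a scalar.

**Theorem 10.** *Let $d<\infty$ and let detection be ideal. If $r=1$ and there is no dark subspace, then for all states and observables*
$$\mathcal E(\tau,\Delta)\le C\big(e^{-\gamma\tau}+e^{-\gamma\Delta}\big),$$
*and the first term can be omitted for pure states. If either condition fails, the supremum of $\mathcal E(0,\Delta)$ over pure states and observables equals $1$ for every finite $\Delta$.*

The hypotheses hold, for example, for a decaying two-level atom with any Hamiltonian whose emission is ideally detected. The error of the symmetric smoother is $\mathcal E+E_\rho|\mathbb Q^-_{\tau+\Delta}(X_\tau)|^2$. Under these hypotheses the skew part therefore accounts asymptotically for all of that error.

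*Proof.* If $r\ge2$, the last assertion follows from Theorem 8. If $u,v$ are orthonormal vectors in a dark subspace, take $\rho=|u\rangle\langle u|$ and $X=|u\rangle\langle v|+|v\rangle\langle u|$. Since $\Phi_t^\dagger1\in\mathcal O$, we get $q_t=0$ and $\mathcal E(0,t)=1$.

Now assume both conditions. We first adapt the purification argument of [11, Proposition 2.5 and Lemma 3.3]. Write $\Phi_t\delta=V_t\delta V_t^*$, where $V_t$ is the fundamental solution of (4), and put $R_t=V_t/\|V_t\|_2$. By (7),
$$E_{1/d}[(f\circ\theta_t)M\,|\,\mathcal F_t]=R_t^*\mathsf F(f)R_t.$$
Taking $f=1$ shows that $R_t^*R_t\to M$ a.s. and in $L^1$. Consequently, for bounded $f$,
$$R_t^*\mathsf F(f)R_t-E_{1/d}[f\circ\theta_t|\mathcal F_t]\,R_t^*R_t\longrightarrow0\quad\text{in }L^1.$$
Along a subsequence this holds a.s. for finitely many $f$ whose images span $\mathcal O$. A cluster point $R$ of $R_t$ along that subsequence satisfies $R^*R=M$ and $R^*AR\in\mathbb C\,R^*R$ for all $A\in\mathcal O$. The range of $R$ cannot be dark, so it is one-dimensional. Thus $M=|z\rangle\langle z|$ for a random unit vector $z$.

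Recall that $\|\wedge^2A\|$ is the product of the two largest singular values of $A$. The function
$$t\mapsto E_W\|\wedge^2V_t\|=d\,E_{1/d}\|\wedge^2R_t\|$$
is bounded and submultiplicative, and we have just shown that it tends to zero. With $\ell(\rho)=\|\wedge^2\sqrt\rho\|$, it follows that
$$E_\rho\ell(\rho_\tau)=E_W\|\wedge^2(V_\tau\sqrt\rho)\|\le Ce^{-\gamma\tau}.\tag{20}$$

By Proposition 4, $\mathrm{Tr}[M\rho]>0$ a.e. Therefore
$$\mathcal E(0,\infty)=\int\Big(\|\sqrt\rho Xz\|^2-\frac{|\langle\sqrt\rho Xz,\sqrt\rho z\rangle|^2}{\|\sqrt\rho z\|^2}\Big)d\mu=\int\frac{\|\sqrt\rho Xz\wedge\sqrt\rho z\|^2}{\mathrm{Tr}[M\rho]}\,d\mu.$$
The integrand is at most $\min\{1,\ell(\rho)^2/\mathrm{Tr}[M\rho]\}$, and hence at most $\ell(\rho)^{2\alpha}\,\mathrm{Tr}[M\rho]^{-\alpha}$.

Apply Proposition 5 with $\rho'=1/d$, for which $\Lambda_\infty=1/(d\,\mathrm{Tr}[M\rho])$. It gives $\int\mathrm{Tr}[M\rho]^{-\alpha}d\mu\le C$, so $\mathcal E(0,\infty)\le C\ell(\rho)^{2\alpha}$.

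By (14), (20) and Jensen's inequality, $\mathcal E(\tau,\infty)\le Ce^{-\gamma\tau}$. For pure states $\ell(\rho_\tau)=0$, so $\mathcal E(\tau,\infty)=0$. Adding part 2 of Theorem 8 completes the proof. ∎

### D. Examples

Below, $e_0,e_1$ is the standard basis of $\mathbb C^2$, and $X$ exchanges these two vectors.

**Example 11 (the exponent $p$ depends on the model).** Let $m=n=1$, $H=0$ and $\kappa>0$. Take
$$L_1e_0=0,\qquad L_1e_1=\sqrt\kappa\,e_0+e_1,\qquad\rho=|e_0\rangle\langle e_0|.$$
The population of $e_1$ decays at rate $\kappa$, so $\rho$ is the only stationary state and $r=1$. Solving (4) gives $P_\rho=W$ and
$$q_t=\sqrt\kappa\int_0^ta_s\,dy_s,\qquad a_s=e^{y_s-(1+\kappa/2)s}.$$
Since $E_Wa_s^2=e^{-\kappa s}$, we have $\mathcal E(0,t)=\mathcal R(0,t)=e^{-\kappa t}$. So no faster than exponential rate holds in general.

The conditional variance of $q_t$ given $\mathcal F_{t/2}$ is $a_{t/2}^2(1-e^{-\kappa t/2})$, which is unbounded. Thus $q_t\notin\mathcal Y_t$ for every $t>0$.

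For $p>2$, the Burkholder–Davis–Gundy and Doob inequalities give, for every $t$,
$$E|q_\infty|^p\ge c_1E\Big(\int_t^{t+1}a_s^2\,ds\Big)^{p/2}=c_2\,e^{p(p-2-\kappa)t/2},$$
with $c_1,c_2>0$ independent of $t$. Hence $q_\infty\notin L^p$ when $p>2+\kappa$. No single $p>2$ works for all models.

**Example 12 (photon counting admits no general rate).** We show that for any positive function $\varepsilon(t)\to0$ there is a four-dimensional model with counting channels in which $\mathcal R^+(0,t)\ge\varepsilon(t)$ for arbitrarily large $t$.

Work on $\mathbb C^2\otimes\mathbb C^2$ with $H=0$, and let $O_\vartheta$ be the rotation by an irrational multiple $\vartheta$ of $\pi$. Count photons in the two channels
$$|e_0\rangle\langle e_0|\otimes O_\vartheta,\qquad|e_1\rangle\langle e_0|\otimes1,$$
and apply homodyne detection to $|e_1\rangle\langle e_1|\otimes\frac12\mathrm{diag}(1,-1)$. Start from $\psi=e_0\otimes e_0$ and estimate $1\otimes X$ at time $0$. With $V_t$ the propagator of this model, the computation leading to (12) gives
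$$q_t=\langle V_t\psi,V_t(1\otimes X)\psi\rangle/\|V_t\psi\|^2.$$

The second channel clicks once, at a time $T$. The number $N$ of earlier clicks has $P(N=k)=2^{-k-1}$. Before $T$ we have $q_t=0$. After $T$, put $\mathsf c=\cos N\vartheta$, $\mathsf s=\sin N\vartheta$ and $v=y_t-y_T$. Then
$$q_t=\frac{\mathsf c\,\mathsf s\,(e^{-v}-e^v)}{\mathsf c^2e^v+\mathsf s^2e^{-v}}.$$
Given $N$ and $T$, the process $v$ is a Brownian motion with drift $+1$ or $-1$, with probabilities $\mathsf c^2$ and $\mathsf s^2$. For $N\ge1$ the corresponding limits of $q_t$ are $-\mathsf s/\mathsf c$ and $\mathsf c/\mathsf s$. Hence $E[q_\infty^2|N,T]=1$, while for $t\geq T$,
$$E[q_t^2|N,T]\le\mathsf s^2e^{-(t-T)/2}E_W[e^v+e^{-3v}]\le2\mathsf s^2e^{4t}.$$
By the triangle inequality on the event $\{N=k\}$, $k\geq1$,
$$|\sin k\vartheta|<\tfrac13e^{-2t}\quad\Longrightarrow\quad\mathcal R^+(0,t)\ge2^{-k-3}.$$

Choose $t_k\ge k$ with $\varepsilon(t_k)\le2^{-k-3}$. The angles with $|\sin k\vartheta|<\frac13e^{-2t_k}$ for infinitely many $k$ form a dense $G_\delta$ set. By Baire's theorem this set contains an irrational multiple of $\pi$, which proves the claim.

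## VI. CONCLUSIONS

For homodyne detection with vacuum inputs and bounded coefficients, each part of the least mean square smoother is computed by one forward equation running beside the filter. In finite dimension the fixed-point smoother converges exponentially in mean square, and a uniform lag exists exactly when $\mathcal O\cap\ker\mathcal L^\dagger=\mathbb C1$. The convergence theorem does not extend to photon counting.

Our constants come from compactness arguments and are not explicit. We have not determined their optimal values, or whether $\Delta_\varepsilon(\tau)/\tau$ has a limit.
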